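# Uncoupled Regression for Stretched Gaussian Mixtures: Landscape and an Exponential Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering via Uncoupled REgression (CURE) separates stretched clusters by minimizing a non-convex loss over affine projections of the data. Its landscape is known to be benign with $n\gtrsim d$ samples in dimension $d$ when the noise has positive excess kurtosis. The Gaussian case was left open. We show that it requires exponentially many samples. For every Gaussian mixture with a common covariance and every regular even loss, the empirical objective has $e^{cd}$ strict local minima that are no better than random guessing. This holds with high probability for all sample sizes from $Cd$ to $e^{cd}$. The order of the exponent is sharp: for two balanced classes and the original loss, all spurious minima disappear once $n\ge e^{Cd}$.

## 1 Introduction

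Non-convex methods are often justified by a landscape theorem, which says that every local minimum is a good estimator once the sample is large enough. Wang, Yan and Díaz (2020) proved such a theorem for clustering. Given unlabeled samples $X_i=\mu_0+\mu Y_i+\Sigma^{1/2}Z_i\in\mathbb R^d$ with $Y_i=\pm1$ and unknown $\Sigma$, their method CURE minimizes
$$
\hat L(\alpha,\beta)=\frac1n\sum_{i=1}^n f(\alpha+\beta^\top X_i)+\frac\lambda2(\alpha+\beta^\top\bar X)^2. \tag{1}
$$
They take $\lambda=1$ and let $f$ be a clipped version of $h(x)=(x^2-1)^2/4$. For spherically symmetric noise with kurtosis strictly above 3, they show that $n\gtrsim d$ samples suffice. This excludes Gaussian noise, and they leave open whether the restriction has a simple remedy.

As a warm-up, take Gaussian noise and $f=h$, and whiten the data. Let $m$ be the component of $\beta$ along the Bayes direction and let $s=\|\beta\|$. The population loss is
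$$
\tfrac14\left(\alpha^4+6\alpha^2s^2+3s^4-2s^2-2\kappa m^4+1\right), \tag{2}
$$
where $\kappa\in(0,1)$ depends on the separation. Its only local minima are two Bayes-optimal classifiers. It also has a ring of uninformative saddles $\{\alpha=m=0,\ s^2=1/3\}$, from which it descends at fourth order.

Sampling noise creates local minima on this ring. At a typical one, the slope in $m$ is of order $n^{-1/2}$ and the curvature is of order $\sqrt{d/n}$. Comparing these with the term $m^4$ suggests that the minima vanish at $n\asymp d^3$. We show that this guess is wrong by an exponential factor, because there are so many minima that some have almost no slope at all.

**Main contributions.**

- **(Spurious minima for every loss)** For any admissible $f$ and any $\lambda>0$, the objective (1) has exponentially many uninformative local minima until $n$ is exponential in $d$. Redesigning the loss within this class cannot remove the kurtosis assumption.
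- **(A matching upper bound)** For the original loss and two balanced classes, $e^{Cd}$ samples leave exactly two local minima, and both attain the rate $\sqrt{d/n}$.
- **(A method for constructing local minima)** We obtain high-probability lower bounds on the number of minima of a non-Gaussian landscape without the Kac–Rice formula or the Parisi formula.

Section 2 sets up the problem, Section 3 presents the results, and Section 4 discusses their scope. The proofs are in the appendices.

**Related work.** For two well-separated Gaussians, Davis, Díaz and Wang (2021) showed that $\tilde O(d)$ samples suffice statistically and that $\tilde O(d^2)$ suffice for a spectral algorithm. The landscape threshold found here is exponentially larger than both.

Mei, Bai and Montanari (2018) transfer benign landscapes from the population to the sample when critical points are non-degenerate. Kac–Rice calculations give expected numbers of critical points, for the spiked tensor model at fixed signal strength (Ben Arous et al., 2019) and for empirical risks with $n\asymp d$ (Maillard et al., 2020, 2026; Asgari et al., 2025; Montanari and Saeed, 2026). Ros et al. (2019) predict typical numbers by the replica method. A large expected number does not by itself show that minima exist with high probability. Wang, Díaz and Jiang (2026) find spurious minima near a population saddle set for non-smooth losses, whereas our losses are smooth.

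Several ideas come from spin glasses. Subag (2017) counted critical points of pure models by a second moment method. Overlap gaps, disorder chaos and exponentially many orthogonal near-optima were established through the Parisi formula by Chen and Sen (2017), Auffinger and Chen (2018), and Chen, Handschy and Lerman (2018). We prove the versions we need by Gaussian comparison. In doing so we use Chatterjee's spectral approach to chaos (2014) and his form of the Lindeberg method (2005). The idea of amplifying a weak second moment bound by concentration goes back to Frieze (1990).

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letter $Z$ denotes a standard normal variable, and $\zeta$ a standard normal vector or matrix. Constants $c,C$, and those hidden in $\lesssim$, do not depend on $n$ or $d$.

## 2 Problem setup

### 2.1 Gaussian mixture model

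**Model 1.** The samples are i.i.d. copies of $X=\mu_Y+\Sigma^{1/2}\zeta$, where $Y\in[K]$ is independent of $\zeta\sim N(0,I_d)$ and $\Sigma\succ0$ is arbitrary. The number $K\ge2$, the class probabilities, and the Mahalanobis distances between the distinct centers are fixed.

The quality of a direction is measured by
$$
\mathrm{SNR}(\beta)=\max_{k,l}\frac{[\beta^\top(\mu_k-\mu_l)]^2}{\beta^\top\Sigma\beta}.
$$

Let $r$ be the dimension of the span of the differences $\mu_k-\mu_l$, and put
$$
p=d-r,\qquad \omega=\sqrt{p/n}.
$$
The objective (1) is invariant under affine maps of the data. We may therefore assume $X=(u,g)$, where $g\sim N(0,I_p)$ is independent of $(u,Y)$, and $u\in\mathbb R^r$ has a fixed law with mean zero and identity covariance. For every small constant $\eta>0$ we can split off Gaussian noise and write $u=u'+\eta\zeta$, with $u'$ sub-Gaussian and independent of $\zeta$.

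### 2.2 Admissible losses

**Assumption 1.** The function $f$ is even and $C^2$, both $f'$ and $f''$ are bounded, and $f''$ is Lipschitz. The function $\ell(s)=\mathbb Ef(sZ)$ satisfies $\ell'(s_0)=0<\ell''(s_0)$ for some $s_0>0$. Finally, $\lambda>0$.

If $f$ is coercive and $f''(0)<0$, then $\ell$ has a minimizer $s_0>0$, and the assumption only asks that it be non-degenerate. The loss of Wang, Yan and Díaz equals $h$ on $[-a_0,a_0]$, and its second derivative then decreases linearly to zero over an interval of length at least $a_0$. We call it the *clipped quartic*. It is admissible for large $a_0$, because $\ell$ then approaches $(3s^4-2s^2+1)/4$ locally in $C^2$.

Rescaling $f$, $\lambda$ and the parameters, we assume $s_0=1$. Evenness and Stein's identity give
$$
\mathbb Ef'(Z)=\mathbb Ef''(Z)=\mathbb E[Zf''(Z)]=0. \tag{3}
$$
Put $\varsigma^2=\mathbb Ef''(Z)^2>0$.

Let $U\in\mathbb R^{n\times r}$ and $G\in\mathbb R^{n\times p}$ have rows $u_i$ and $g_i$. Write $\bar G=[\mathbf 1,G]$ and $J=I-\mathbf 1\mathbf 1^\top/n$. With $\beta=(m,b)$, a shift of the intercept turns (1) into
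$$
\hat L(\alpha,b,m)=F(\alpha\mathbf 1+Gb+JUm),\qquad F(z)=\frac1n\sum_i f(z_i)+\frac\lambda2\bar z^2. \tag{4}
$$

For $\gamma=(\alpha,b)$, define $\hat L_0(\gamma)=\hat L(\alpha,b,0)$, which depends only on $G$. Its population version is $L_0(\gamma)=\mathbb Ef(\alpha+\|b\|Z)+\lambda\alpha^2/2$. We attach to $\gamma$ the quantities
$$
w=\frac b{\|b\|},\quad e(\gamma)=|\alpha|+\big|\|b\|-1\big|,\quad z=\bar G\gamma,\quad D=\mathrm{diag}(f''(z_i)),\quad \nu=\frac{\operatorname{tr}D}n.
$$
On the ring $\{e(\gamma)=0\}$, the gradient of $L_0$ vanishes and its Hessian is $\mathrm{diag}(\lambda,\ell''(1)ww^\top)$. Fix a small $\varepsilon_0$ such that $L_0(\gamma)-L_0(0,w)\gtrsim e(\gamma)^2$ on $\mathcal D=\{e(\gamma)\le\varepsilon_0\}$.

## 3 Theoretical analysis

### 3.1 Main results

**Theorem 1 (Main result).** Under Model 1 and Assumption 1, there is $c>0$ with the following property. For every $\delta>0$ there is $C$ such that, if
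$$
Cd\le n\le e^{cd},
$$
then with probability at least $1-\delta$ the objective $\hat L$ has at least $e^{cd}$ local minima with positive definite Hessian and $\mathrm{SNR}(\beta)\le e^{-cd}$.

The separation between the classes may be any fixed number, however large. For two balanced classes, each of these minima has misclassification rate at least $\frac12-e^{-cd/2}$.

**Theorem 2 (Exponentially many samples suffice).** Consider two balanced classes, $\lambda=1$, and the clipped quartic with a sufficiently large fixed $a_0$. There is $C$ such that, if $n\ge e^{Cd}$, then with probability tending to one as $d\to\infty$ the objective $\hat L$ has exactly two local minima. In whitened coordinates they lie within $C\sqrt{d/n}$ of $\pm\theta^\star$, where $\theta^\star$ is a fixed nonzero multiple of the Bayes coefficients.

Together, the theorems show that the landscape of CURE on Gaussian data becomes benign at $n=e^{\Theta(d)}$.

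### 3.2 Sketch of proof

It suffices to prove Theorem 1 with probability $1-o(1)$ along every sequence with $d\to\infty$, $n/d\to\infty$ and $n\le e^{cd}$. We work in this regime until Appendix F.

We first construct many local minima of $\hat L_0$. For a small constant $q>0$, consider
$$
V(G)=\min\Big\{\frac1N\sum_{j=1}^N\hat L_0(\gamma_j):\ \gamma_j\in\mathcal D,\ |\langle w_j,w_l\rangle|\le q\ \text{ for } j\ne l\Big\}. \tag{5}
$$
Let $\gamma_1,\dots,\gamma_N$ be a measurably chosen solution, and put $A_j=\nabla^2\hat L_0(\gamma_j)$.

**Proposition 1.** Let $q$ be small enough, and then let $c_1>0$ be small enough. Take $N=\lceil e^{c_1p}\rceil$. On an event $\mathcal E$ of probability at least $1-e^{-c_1p}$, no constraint in (5) is active and $e(\gamma_j)\lesssim\omega$ for all $j$. In particular, every $\gamma_j$ is a local minimum of $\hat L_0$.

These minima may be nearly degenerate. The next result controls their curvature.

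**Proposition 2.** Suppose $n\le e^{c_1p}$.

1. $\mathbb E\big[\mathbf 1_{\mathcal E}\,N^{-1}\sum_j\operatorname{tr}A_j^{-1}\big]\lesssim n\omega$.
2. Uniformly in $j$, the spectral distribution of $(A_j-\nu_jI)/\omega$ converges in probability to the semicircle law on $[-2\varsigma,2\varsigma]$.

We then reveal $U$. The point $(\gamma_j,0)$ yields a local minimum of $\hat L$ if its slope in $m$ is tiny and $U$ interacts only weakly with the nearly flat directions of $A_j$. This is unlikely for any one $j$. However, different $j$ involve nearly orthogonal components of $U$, so the following result applies.

**Proposition 3.** Let $\mathcal L_1,\dots,\mathcal L_N$ be subspaces of a Euclidean space whose projections satisfy $\|\Pi_j\Pi_l\|\le1/64$ for $j\ne l$. Let $\mathcal K_j\subseteq\mathcal L_j$ be closed symmetric convex sets with
$$
\mathbb P\big(\operatorname{dist}(\Pi_j\zeta,\mathcal K_j)\le r_0\big)\ge1/2.
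$$
Let $T\ge1$ be an integer, and let $v_j\in\mathcal L_j$ satisfy $\|v_j\|^2\le T$. There is $C=C(r_0)$ such that, if $N\ge e^{CT}$, then with probability at least $1-e^{-T}$,
$$
\#\big\{j:\operatorname{dist}(v_j+\Pi_j\zeta,\,2\mathcal K_j)\le Ce^{-T/2}\big\}\ge Ne^{-CT}.
$$

With $T\asymp p$, exponentially many points have an exponentially small gradient. At these points the curvature in $m$ is at least about $2\varsigma\omega$, of which the interaction with $\gamma$ removes only about $\varsigma\omega$. The Hessian is therefore positive definite, and a true local minimum lies nearby.

## 4 Discussion

Positive excess kurtosis changes the landscape threshold of CURE from exponential to linear. The Gaussian case also shows that a smooth population loss without spurious minima need not pass this property to a sample of any polynomial size.

Our results concern the existence of local minima. They do not show that randomly initialized gradient descent reaches them, and the heuristic in Section 1 suggests that it avoids them when $n\gg d^3$. Proving this is open. It is also open to match the constants in the two exponents, and to treat losses that are not even or objectives outside the form (1).

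## Appendix A. Preliminaries

We use Gaussian concentration and the inequalities of Bernstein, Dudley and Sudakov–Fernique, together with the following standard facts. See Vershynin (2018), Nelson (1973) and Maurey (1991).

- **(F1) Talagrand's comparison inequality.** If a centered process $X$ and a centered Gaussian process $H$ satisfy $\|X_s-X_t\|_{\psi_2}\lesssim\|H_s-H_t\|_{L^2}$, then $\mathbb E\sup X\lesssim\mathbb E\sup H$.
- **(F2) Chevet's inequality.** For subsets $S,S'$ of the unit sphere and a standard Gaussian matrix $\Gamma$, we have $\mathbb E\sup_{S\times S'}w^\top\Gamma w'\le\mathbb E\sup_S\langle\zeta,w\rangle+\mathbb E\sup_{S'}\langle\zeta,w'\rangle$.
- **(F3) Hypercontractivity.** If events $E,E'$ depend on $\Pi\zeta,\Pi'\zeta$ respectively, for projections with $\|\Pi\Pi'\|\le\rho$, then $\mathbb P(E\cap E')\le[\mathbb P(E)\mathbb P(E')]^{1/(1+\rho)}$.
- **(F4) Distances and shifts.** We have $\mathbb Ee^{\operatorname{dist}(\zeta,\mathcal A)^2/4}\le1/\mathbb P(\zeta\in\mathcal A)$. If $\mathcal A$ is symmetric, then $\mathbb P(\zeta+v\in\mathcal A)\ge e^{-\|v\|^2/2}\mathbb P(\zeta\in\mathcal A)$.
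- **(F5) Chaining with Bernstein's inequality.** Let $t$ range over a bounded subset of $\mathbb R^{O(p)}$. Suppose that $\mathbb E|\phi_t|^k\lesssim k!\,K_0^{k-2}$ and $\mathbb E|\phi_t-\phi_{t'}|^k\lesssim k!\,K_0^{k-2}\|t-t'\|^k$ for all $k\ge2$. Then, with probability at least $1-e^{-p}$, all sample means of $\phi_t$ are within $O(\omega+K_0\omega^2)$ of their expectations.

With $z=\alpha+b^\top g$, define $\psi_\gamma(g)=(f'(z),\,f''(z),\,f''(z)g)\in\mathbb R^{p+2}$.

**Lemma 1.** With probability at least $1-e^{-cp}$, the following hold uniformly over $\gamma,\gamma'\in\mathcal D$.

1. $\|G\|\le3\sqrt n$, and $\|\bar g\|+\|\nabla\hat L_0-\nabla L_0\|+|\nu-\mathbb Ef''(z)|\lesssim\omega$.
2. $\|\nabla^2\hat L_0-\nabla^2L_0\|=o(1)$. The sample cross-covariance of $\psi_\gamma$ and $\psi_{\gamma'}$ is within $o(1)$ of its population value in operator norm.

*Proof.* The bounds on $G$ and $\bar g$ are standard, and they handle the penalty term. Put $x=(1,g)$. The rest of part 1 follows from (F5), applied to $f''(\gamma^\top x)$ and to $f'(\gamma^\top x)v^\top x$ with $\|v\|\le1$.

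Part 2 involves averages of a bounded Lipschitz function of $(\gamma^\top x,\gamma'^\top x)$ times $(v^\top x)(v'^\top x)$. Clip the last two factors at a constant level $T$. By (F5), the clipped averages converge uniformly. The clipping error is bounded by a constant times $(|v^\top x|-T)_+|v'^\top x|$ plus the symmetric term. By (F5) again, the average of this error is at most $Ce^{-cT^2}+O(\omega)$. Now let $T\to\infty$. ∎

We include this event in $\mathcal E$. Define
$$
B=n^{-1/2}JD\bar G,\qquad \mathcal L(\gamma)=\text{the column space of }[Jf'(z),\,B],
$$
and let $\Pi(\gamma)$ be the projection onto $\mathcal L(\gamma)$.

**Lemma 2.** On the event of Lemma 1, uniformly over $e(\gamma),e(\gamma')\lesssim\omega$:

1. $B^\top B$ equals $\varsigma^2I$, plus a bounded matrix of rank at most one, plus an error of norm $o(1)$.
2. $\|\Pi(\gamma)\Pi(\gamma')\|\lesssim|\langle w,w'\rangle|+o(1)$.

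*Proof.* Since $\|v^\top(\psi_\gamma-\psi_{\gamma'})\|_{L^2}\lesssim\|v\|\|\gamma-\gamma'\|$, it suffices to compute population covariances on the ring. There $\psi_\gamma$ has mean zero by (3). The covariance of $f''(w^\top g)(1,g)$ differs from $\varsigma^2I$ only in the direction $(0,w)$, which proves part 1.

Next, the functions $f'(x)$, $f''(x)$ and $xf''(x)$ are linearly independent. Parity separates the second from the others. A relation between the other two would make $f'$ a multiple of a power on $(0,\infty)$, which is impossible for a bounded, continuous, nonzero function with $f'(0)=0$. Hence $\operatorname{Cov}(\psi_\gamma)\succeq cI$.

If $w\perp w'$, work in an orthonormal basis containing $w$ and $w'$. Every entry of $\mathbb E\psi_\gamma\psi_{\gamma'}^\top$ then factorizes, and one factor is among the expectations in (3). So this matrix vanishes. By the Lipschitz bound above, its norm is $O(|\langle w,w'\rangle|)$ in general. Together with the lower bound on the covariances, this proves part 2. ∎

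## Appendix B. Proof of Proposition 1

On the unit sphere of $\mathbb R^p$, define
$$
H_n(w;G)=-(np)^{-1/2}\sum_i\big[f(w^\top g_i)-\mathbb Ef(Z)\big].
$$
Let $G^t=tG+\sqrt{1-t^2}\,G'$, where $G'$ is an independent copy of $G$. Hermite expansion gives
$$
\mathbb E\,H_n(w;G)H_n(w';G^t)=\frac{\xi(t\langle w,w'\rangle)}p,\qquad \xi(x)=\sum_{k\ge4,\ k\text{ even}}f_k^2x^k.
$$
The quadratic term is absent because of (3). The function $\xi$ is convex on $[-1,1]$, and $\xi'(x)\le x^3\,\mathbb Ef'(Z)^2$ on $[0,1]$.

Let $(H,H^t)$ be centered Gaussian processes with the same covariances as $(H_n(\cdot;G),H_n(\cdot;G^t))$. Put $M=\mathbb E\max H$.

All these processes have sub-Gaussian increments of order $\|w-w'\|/\sqrt p$. By Dudley's inequality, $M=O(1)$, and their expected modulus of continuity at scale $\varepsilon$ is $O(\varepsilon\sqrt{\log(1/\varepsilon)})$. Also, $H_n(w;\cdot)$ is $O(p^{-1/2})$-Lipschitz. Hence every supremum below is within $\delta$ of its mean with probability at least $1-2e^{-c\delta^2p}$.

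### Step 1: the cost of a nonzero overlap

**Lemma 3.** There are $c_0,C_0>0$ such that, for all fixed $t,q\in(0,1]$,
$$
\mathbb E\max_{\langle w,w'\rangle=q}\big[H(w)+H^t(w')\big]\le2M-c_0q^2+C_0tq^3+o(1). \tag{6}
$$

*Proof.* We first show that the set $S_\delta=\{H\ge\max H-\delta\}$ is narrow. Let $H'$ be an independent copy of $H$. Then
$$
\max(H+\sqrt\delta H')\ge\max H-\delta+\sqrt\delta\max_{S_\delta}H'.
$$
The left side has mean $\sqrt{1+\delta}\,M$ and variance $o(1)$. Hence $\mathbb E[\max_{S_\delta}H'\mid H]\lesssim\sqrt\delta$ with probability $1-o(1)$.

We have $p\,\mathbb E[H'(w)-H'(w')]^2\ge\xi(1)\min_\pm\|w\pm w'\|^2$. Applying (F1) to the centered version of $|\langle\zeta,w\rangle|/\sqrt p$ gives, with probability $1-o(1)$,
$$
p^{-1/2}\,\mathbb E_\zeta\max_{S_\delta}|\langle\zeta,w\rangle|\lesssim\sqrt\delta. \tag{7}
$$

Next we decouple the two fields. Let $(w,w')$ and $(v,v')$ both have overlap $q$, and put $\epsilon^2=t\xi'(tq)\lesssim tq^3$. Compared with independent fields, the correlation between $H$ and $H^t$ adds the following amount to $p$ times the squared increment:
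$$
2\big[2\xi(tq)-\xi(t\langle w,v'\rangle)-\xi(t\langle v,w'\rangle)\big]
\le2\epsilon^2\langle w-v,w'-v'\rangle
\le\epsilon^2\big(\|w-v\|^2+\|w'-v'\|^2\big).
$$
The first inequality uses the convexity of $\xi$. By Sudakov–Fernique, the left side of (6) is at most
$$
\mathbb E\max_{\langle w,w'\rangle=q}\big[\tilde H_1(w)+\tilde H_2(w')\big],\qquad \tilde H_k(w)=H_k(w)+\epsilon p^{-1/2}\langle\zeta_k,w\rangle, \tag{8}
$$
where $H_1,H_2$ are copies of $H$ and all four ingredients are independent.

Put $\Delta_k(w)=\max H_k-H_k(w)$. Apply (7) and concentration at the finitely many dyadic values of $\delta$ between $\epsilon^2$ and $1$, and use $\|\zeta_k\|\le2\sqrt p$ beyond that range. With probability $1-o(1)$, for all $w$,
$$
\tilde H_k(w)\le\max H_k-\Delta_k(w)+C\epsilon\sqrt{\Delta_k(w)+\epsilon^2}\le M-\tfrac12\Delta_k(w)+C'\epsilon^2+o(1). \tag{9}
$$

Finally, the law of $H_2$ is invariant under an independent Haar orthogonal matrix $O$. A Gaussian matrix factors as $\Gamma=O(\Gamma^\top\Gamma)^{1/2}$ with independent factors, and $\mathbb E(\Gamma^\top\Gamma)^{1/2}$ is a multiple of the identity of order $\sqrt p$. Jensen's inequality, (F2), (7) and Markov's inequality now show that, with probability at least $2/3$,
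$$
\Delta_1(w)\le\delta\ \text{ and }\ \Delta_2(w')\le\delta\quad\Longrightarrow\quad|\langle w,w'\rangle|\le C\sqrt\delta.
$$
Take $\delta=(q/2C)^2$. Every pair with overlap $q$ then has $\Delta_1(w)+\Delta_2(w')>\delta$. By (9), the maximum in (8) is at most $2M-\delta/2+2C'\epsilon^2+o(1)$ with probability at least $1/2$. Concentration gives the same bound for its mean. ∎

### Step 2: transfer to the empirical process

We claim that $\mathbb E\max H_n=M+o(1)$, and that (6) also holds for $H_n(w;G)+H_n(w';G^t)$.

Replace the index set by an $\varepsilon$-net, and replace the maximum by $(\vartheta p)^{-1}\log\sum\exp(\vartheta p\,\cdot)$. For both the empirical and the Gaussian process, the resulting error is
$$
O\big(\varepsilon\sqrt{\log(1/\varepsilon)}+\log(1/\varepsilon)/\vartheta\big).
$$

Each sample adds $\vartheta\omega y$ to the exponents, where $y$ is centered and has uniformly sub-Gaussian coordinates. Replace these vectors one at a time by Gaussian vectors with the same covariance.

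Let $\langle\cdot\rangle$ be the Gibbs average defined by the other summands, so it is independent of $y$. The first two Taylor terms of $s\mapsto\log\langle e^{sy}\rangle$ have the same expectation before and after the replacement. For $|s|\le1$, the third derivative is at most $8\langle|y|^3e^{|y|}\rangle\langle e^{|y|}\rangle$ in absolute value, and this has bounded expectation.

The total error is therefore $O(n(\vartheta\omega)^3/(\vartheta p))=O(\vartheta^2\omega)=o(1)$. Letting $\vartheta\to\infty$ and then $\varepsilon\to0$ proves the claim.

### Step 3: exponentially many orthogonal near-maximizers

**Lemma 4.** For any fixed $\delta,q'\in(0,1)$ there is $c>0$ such that, with probability at least $1-e^{-cp}$, the set $\{H_n(\cdot;G)\ge M-\delta\}$ contains $e^{cp}$ points with pairwise absolute overlaps at most $q'$.

*Proof.* Let $w(G)$ be a measurable maximizer of $H_n(\cdot;G)$, and put $R_t=\langle w(G),w(G^t)\rangle$. Fix $t_0\in(0,1)$ with $C_0t_0\le c_0/2$. Apply Step 2 on a finite grid of overlaps, and use evenness and the modulus of continuity. For every fixed $x>0$ this gives
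$$
\mathbb P(|R_{t_0}|\ge x)\le e^{-c(x)p}. \tag{10}
$$

We extend this bound to any fixed $t<1$. The Hermite expansion of the function $G\mapsto w(G)^{\otimes2k}$ gives
$$
\mathbb ER_t^{2k}=\sum_i b_it^i,\qquad b_i\ge0,\qquad \sum_ib_i=1.
$$
Splitting the series at $i=Lk$ and using (10), we obtain
$$
\mathbb ER_t^{2k}\le t^{Lk}+t_0^{-Lk}\big(x^{2k}+e^{-c(x)p}\big).
$$
Choose $L$ with $t^L\le q'^2/8$, and then $x$ with $x^2=t_0^Lq'^2/8$. Take $k=\lfloor\varepsilon p\rfloor$, with $\varepsilon$ so small that $e^{-c(x)p}\le x^{2k}$. Markov's inequality yields
$$
\mathbb P(|R_t|\ge q')\le3\cdot8^{-k}. \tag{11}
$$

Now put $G_j=\sqrt t\,G+\sqrt{1-t}\,G_j'$, with independent copies $G_j'$. The process $H_n(\cdot;G_j)-H_n(\cdot;G)$ has sub-Gaussian increments of order $\min\{\|w-w'\|,\sqrt{1-t}\}/\sqrt p$. For $t$ close to 1, Dudley's inequality and concentration bound its sup norm by $\delta/3$, except with exponentially small probability.

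Each pair $(G_j,G_l)$ has the law of $(G,G^t)$. By (11) and a union bound, the points $w(G_j)$ with $j\le e^{cp}$ have the required properties when $c$ is small. ∎

### Step 4: the constraints are inactive

Take $q$ with $C_0q\le c_0/2$, and put $\delta=c_0q^2/12$. By Step 2 with $t=1$, except with exponentially small probability,
$$
|\langle w,w'\rangle|=q\quad\Longrightarrow\quad H_n(w)+H_n(w')\le2M-5\delta. \tag{12}
$$

Lemma 1 gives
$$
\hat L_0(\gamma)-\hat L_0(0,w)\ge c\,e(\gamma)^2-C\omega\,e(\gamma),\qquad \hat L_0(0,w)=\mathbb Ef(Z)-\omega H_n(w)+O(\omega^2). \tag{13}
$$
Replacing $\gamma_j$ by $(0,w_j)$ preserves feasibility in (5), so $e(\gamma_j)\lesssim\omega$.

Apply Lemma 4 with $q'=q^2/2$. Suppose a unit vector has absolute overlap at least $q$ with $k$ of the resulting points. Summing these points with suitable signs gives $k^2q^2\le k+k^2q^2/2$, so $k\le2/q^2$.

When $c_1$ is small, Lemma 4 supplies more than $2N/q^2$ points. One of them, say $w^*$, has absolute overlap below $q$ with every $w_j$. Thus $(0,w^*)$ can replace any $\gamma_j$ in (5). Optimality and (13) give
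$$
H_n(w_j)\ge H_n(w^*)-O(\omega)\ge M-2\delta\quad\text{for all } j.
$$
By (12), no overlap constraint is active. ∎

## Appendix C. Proof of Proposition 2

**Part 1.** Let $G_\varepsilon=G\cos\varepsilon+G'\sin\varepsilon$, which has the same law as $G$. The quotient
$$
\Delta_\varepsilon=\frac{V(G_\varepsilon)+V(G_{-\varepsilon})-2V(G)}{\varepsilon^2}
$$
therefore has mean zero. Using the solution for $G$ as a test point shows that $\Delta_\varepsilon\lesssim1+(\|G\|^2+\|G'\|^2)/n$. The reverse Fatou lemma gives
$$
\mathbb E\limsup_{\varepsilon\to0}\Delta_\varepsilon\ge0. \tag{14}
$$

On $\mathcal E$ the constraints are inactive. For any directions $v_j$, we may thus use $\gamma_j+\varepsilon v_j$ as test points once $|\varepsilon|$ is small.

Drop the index $j$. Write $a=\nabla F(z)$ and $Q=\nabla^2F(z)$, so that $A=\bar G^\top Q\bar G$. Let $v_b$ be the last $p$ coordinates of $v$. The second derivative of the test value at $\varepsilon=0$ is
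$$
(\bar Gv+G'b)^\top Q(\bar Gv+G'b)+2a^\top G'v_b-a^\top Gb. \tag{15}
$$

Let $P=I-ww^\top$ and $\bar P=\mathrm{diag}(0,P)$. For $\tau>0$, choose
$$
y=(0,PG'^\top a),\qquad v=-(A+\tau I)^{-1}y.
$$
Given $G$, the vector $y$ is independent of $G'b$ and has covariance $\|a\|^2\bar P$. Stationarity gives $a^\top Gb=0$. The conditional mean of (15) is therefore
$$
\|b\|^2\operatorname{tr}Q+\mathbb E[v^\top Av+2y^\top v\mid G]\le\|b\|^2\operatorname{tr}Q-\|a\|^2\operatorname{tr}[\bar P(A+\tau I)^{-1}].
$$
On $\mathcal E$, Lemma 1 and (3) give $\operatorname{tr}Q=\nu+\lambda/n\lesssim\omega$ and $\|a\|^2\gtrsim1/n$.

Off $\mathcal E$, take $v=0$. By Cauchy–Schwarz, this part contributes $O(\mathbb P(\mathcal E^c)^{1/2})=O(\omega)$. Hence (14) implies
$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\frac1N\sum_j\operatorname{tr}[\bar P_j(A_j+\tau I)^{-1}]\Big]\lesssim n\omega.
$$

By Lemma 1, $\|A\|=O(1)$, and the $2\times2$ block of $A$ on the kernel of $\bar P$ is $\mathrm{diag}(\lambda,\ell''(1))+o(1)$. Block inversion gives $\operatorname{tr}(A+\tau I)^{-1}\lesssim1+\operatorname{tr}[\bar P(A+\tau I)^{-1}]$. Let $\tau\downarrow0$.

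**Part 2.** Up to a border and a perturbation of bounded rank, $(\nabla^2\hat L_0(\gamma)-\nu I)/\omega$ equals
$$
W(\gamma)=(np)^{-1/2}\sum_if''(z_i)(g_ig_i^\top-I).
$$
It suffices to treat $W(\gamma)$ uniformly over $e(\gamma)\lesssim\omega$.

Fix $\gamma$ and condition on $z$. By Lemma 1 we may assume $\operatorname{tr}D^2/n=\varsigma^2+o(1)$. The compression of $W(\gamma)$ to $w^\perp$ is
$$
W_\perp=(np)^{-1/2}\big(G_\perp^\top DG_\perp-(\operatorname{tr}D)I\big),
$$
where $G_\perp$ is a standard Gaussian matrix independent of $z$.

For a 1-Lipschitz function $\phi$, the Hoffman–Wielandt inequality shows that $G_\perp\mapsto\operatorname{tr}\phi(W_\perp)$ is $O(1)$-Lipschitz on $\{\|G_\perp\|\le3\sqrt n\}$. A Lipschitz extension of this map deviates from its mean by $\varepsilon p$ with probability at most $2e^{-c\varepsilon^2p^2}$.

To identify the limit, integrate by parts:
$$
\mathbb E\operatorname{tr}W_\perp^{k+1}=\frac1{np}\sum_{i+l=k-1}\mathbb E\Big[\operatorname{tr}W_\perp^i\operatorname{tr}(W_\perp^lG_\perp^\top D^2G_\perp)+\operatorname{tr}(W_\perp^{k-1}G_\perp^\top D^2G_\perp)\Big].
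$$
Bernstein's inequality on a net gives $\|W_\perp\|=O(1)$ and $\|G_\perp^\top D^2G_\perp/n-\varsigma^2I\|=o(1)$, in all fixed moments. Since normalized traces concentrate, the limiting moments satisfy $m_0=1$, $m_1=0$ and $m_{k+1}=\varsigma^2\sum_{i+l=k-1}m_im_l$. These are the moments of the stated semicircle law, as in Bai and Yin (1988).

The exponent $p^2$ allows a union bound over a $p^{-10}$-net of values of $\gamma$, which has $e^{O(p\log p)}$ points. For each entry of $W-\mathbb EW$, symmetrization and Dudley's inequality bound the expected modulus of continuity at scale $\varepsilon$ by $Cp^{3/2}\varepsilon\sqrt{\log(1/\varepsilon)}$. At scale $p^{-10}$, the sum over all entries is $o(1)$. Since $\mathbb EW(\gamma)$ has rank at most one, convergence extends from the net to every $\gamma$. ∎

## Appendix D. Proof of Proposition 3

We reveal the noise in stages of decreasing size. Write $\zeta=\sum_{k=0}^T\eta_k\zeta_k$, with independent standard Gaussians $\zeta_k$. Here $\eta_k=2^{-k}\eta_0$ and $\sum_{k=0}^T\eta_k^2=1$, so $\eta_0\ge1/2$ and $\sum_k\eta_k\le2$.

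Before stage $k$, we have an index set $I_k$ and a number $x_k$ such that, for every $j\in I_k$,
$$
v_j+\Pi_j\sum_{i<k}\eta_i\zeta_i\in\Big(\sum_{i<k}\eta_i\Big)\mathcal K_j+\eta_ke_j,\qquad e_j\in\mathcal L_j,\quad\|e_j\|\le x_k. \tag{16}
$$
Initially $I_0=[N]$ and $x_0=2\sqrt T$.

Put $\pi_k=\frac12e^{-x_k^2/2}$. If $|I_k|<1/\pi_k$, stop and set all later $x_i$ to zero. Otherwise define
$$
E_j=\{y:\operatorname{dist}(e_j+\Pi_jy,\mathcal K_j)\le r_0\}.
$$
By (F4), each $E_j$ has Gaussian measure at least $\pi_k$.

The variable $\sum_{j\in I_k}\mathbf 1_{E_j}/\mathbb P(E_j)$ has mean $|I_k|$. By (F3), its second moment is at most
$$
|I_k|/\pi_k+|I_k|^2\pi_k^{-1/32}\le2|I_k|^2\pi_k^{-1/32}.
$$
Let $\mathcal A_k$ be the closed set of points lying in at least $\pi_k|I_k|/2$ of the sets $E_j$. The Paley–Zygmund inequality gives $\mathbb P(\mathcal A_k)\ge\pi_k^{1/32}/8$.

Take a point of $\mathcal A_k$ nearest to $\zeta_k$. Let $I_{k+1}$ consist of the indices $j\in I_k$ for which $E_j$ contains that point. Then $|I_{k+1}|\ge\pi_k|I_k|/2$. By convexity of $\mathcal K_j$, (16) holds at the next stage with
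$$
x_{k+1}=2\big[r_0+\operatorname{dist}(\zeta_k,\mathcal A_k)\big].
$$

By (F4), for some $C_1=C_1(r_0)\ge1$,
$$
\mathbb E\big[e^{x_{k+1}^2/32}\mid\zeta_0,\dots,\zeta_{k-1}\big]\le C_1e^{x_k^2/64}.
$$
This also holds if the procedure has stopped. Conditioning successively from the last stage gives
$$
\mathbb E\exp\Big(\frac1{64}\sum_{k=1}^{T+1}x_k^2\Big)\le C_1^{T+1}e^{x_0^2/64}.
$$
Thus $\sum_{k=0}^{T+1}x_k^2\le C_2T$ with probability at least $1-e^{-T}$.

On this event, every stage that is reached satisfies
$$
\pi_k|I_k|/2\ge N4^{-(T+1)}e^{-C_2T/2}\ge Ne^{-CT}\ge1.
$$
So the procedure never stops, and $|I_{T+1}|\ge Ne^{-CT}$. By (16), the final distance to $2\mathcal K_j$ is at most $\eta_{T+1}x_{T+1}\le2^{-T}\sqrt{C_2T}\le Ce^{-T/2}$. ∎

## Appendix E. Proof of Theorem 1

Choose $q$ small enough for Proposition 1, and so that Lemma 2 gives $\|\Pi_j\Pi_l\|\le1/64$ for $\Pi_j=\Pi(\gamma_j)$.

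Fix a large constant $\Lambda$. By Proposition 2 and Markov's inequality, with probability at least $1-C/\Lambda-o(1)$, at least $N/2$ indices satisfy
$$
\operatorname{tr}A_j^{-1}\le\Lambda n\omega. \tag{17}
$$
Condition on $G$ and keep these indices. We omit $j$ when no confusion arises.

By (4), at the point $(\gamma_j,0)$,
$$
\nabla\hat L=\begin{pmatrix}0\\ n^{-1}U^\top Jf'(z)\end{pmatrix},\qquad
\nabla^2\hat L=\begin{pmatrix}A&n^{-1/2}B^\top U\\ n^{-1/2}U^\top B&n^{-1}U^\top JDJU\end{pmatrix}.
$$
The Schur complement of $A$ is
$$
S=n^{-1}U^\top JDJU-U^\top RU,\qquad R=n^{-1}BA^{-1}B^\top.
$$
Lemma 2 and (17) give $\operatorname{tr}R\lesssim\Lambda\omega$.

**Step 1: the nearly flat directions.** Since $A\succeq0$, the semicircle law forces
$$
\nu\ge(2\varsigma-o(1))\omega. \tag{18}
$$
That law has no atom at $-2\varsigma$, and it integrates $(2\varsigma+x)^{-1}$ to $1/\varsigma$. So if $\tau\to0$ slowly enough, then uniformly in $j$:

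- only $o(p)$ eigenvalues of $A$ are at most $\tau\omega$;
- the reciprocals of the other eigenvalues sum to at most $(1/\varsigma+o(1))p/\omega$.

Split $R=R_0+R_1$ according to these two groups of eigenvalues. By Lemma 2, and since we may assume $\tau p\to\infty$,
$$
\operatorname{rank}R_0=o(p),\qquad\operatorname{tr}R_1\le(\varsigma+o(1))\omega,\qquad\|R_1\|\lesssim\frac\omega{\tau p}=o(\omega). \tag{19}
$$

**Step 2: revealing most of $U$.** Write $U=U'+\eta\zeta$ as in Section 2.1. Choose the constant $\eta=\eta(\Lambda)$ so small that
$$
4\eta\sqrt{r\operatorname{tr}R}\le0.05\sqrt{\varsigma\omega}. \tag{20}
$$

Let $\Pi^0$ project onto the span of $Jf'(z)$ and the range of $R_0$. This space lies in $\mathcal L(\gamma_j)$ and has dimension $o(p)$. Put
$$
U''=(I-\Pi^0)U',\qquad v_j=\Pi^0U'/\eta.
$$
Then $U''^\top Jf'(z)=0$ and $\mathbb E\|v_j\|_F^2=o(p)$.

Also $U''^\top RU''=U'^\top\tilde RU'$, where $\tilde R=(I-\Pi^0)R_1(I-\Pi^0)$. The mean of this $r\times r$ matrix is $(1-\eta^2)(\operatorname{tr}\tilde R)I_r$. By (19), its entries have variance $O(\|\tilde R\|\operatorname{tr}\tilde R)=o(\omega^2)$. Each index therefore satisfies
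$$
\|v_j\|_F^2=o(p),\qquad\|R^{1/2}U''\|\le1.02\sqrt{\varsigma\omega} \tag{21}
$$
with probability $1-o(1)$. By Markov's inequality, at least $N/4$ indices satisfy (21) with probability $1-o(1)$. Condition on $U'$ and keep these indices.

**Step 3: using the remaining noise.** We apply Proposition 3 in $\mathbb R^{n\times r}$. Let $\mathcal L_j$ consist of the matrices whose columns lie in $\mathcal L(\gamma_j)$, and put
$$
\mathcal K_j=\big\{y\in\mathcal L_j:\ y^\top Jf'(z)=0,\ \|R^{1/2}y\|_F^2\le4r\operatorname{tr}R\big\}.
$$

By Markov's inequality, the component of $\Pi_j\zeta$ along $Jf'(z)$ has norm at most $2\sqrt r$ with probability at least $3/4$. Likewise, the remaining component lies in $\mathcal K_j$ with probability at least $3/4$. So the hypothesis holds with $r_0=2\sqrt r$.

Take $T$ to be a sufficiently small multiple of $c_1p$. With probability $1-o(1)$, at least $e^{c_1p/2}$ indices satisfy
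$$
\Pi_jU=\Pi_jU''+\eta y_j+\eta e_j,\qquad y_j\in2\mathcal K_j,\qquad\|e_j\|_F\le e^{-c_2p}.
$$
The constant $c_2>0$ does not depend on $\Lambda$. Both the gradient and $R^{1/2}U$ depend on $U$ only through $\Pi_jU$. Hence (20) and (21) give, at these indices,
$$
\|\nabla\hat L(\gamma_j,0)\|\le e^{-c_2p},\qquad U^\top RU\preceq1.2\,\varsigma\omega I_r. \tag{22}
$$

**Step 4: obtaining a local minimum.** Given $G$, Bernstein's inequality shows that
$$
\|n^{-1}U^\top DU-\nu I_r\|\le0.1\,\varsigma\omega
$$
except with probability $Ce^{-c_3p}$, where $c_3$ does not depend on $c_1$. We take $c_1<c_3$, so that this holds for all $j$ with probability $1-o(1)$. Centering $U$ changes these matrices by $O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(\omega)$, uniformly in $j$.

Combining this with (18) and (22) gives $S\succeq\frac12\varsigma\omega I_r$. Moreover,
$$
\|n^{-1/2}A^{-1}B^\top U\|^2\le\|A^{-1}\|\,\|U^\top RU\|\lesssim\omega\|A^{-1}\|.
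$$
Block inversion and (17) now give
$$
\|[\nabla^2\hat L(\gamma_j,0)]^{-1}\|\lesssim\omega^{-1}+\Lambda n\omega=o(n).
$$

The Hessian of $\hat L$ has Lipschitz constant $O_{\mathbb P}(d^{3/2})$, which is at most $n^2$ with probability $1-o(1)$. It is therefore at least $I/(2n)$ on the ball of radius $1/(2n^3)$ around $(\gamma_j,0)$.

Suppose $n\le e^{c_2p/10}$. The sphere of radius $5ne^{-c_2p}$ lies inside that ball, and by (22) the loss on this sphere exceeds the loss at its center. So the sphere encloses a local minimum with positive definite Hessian.

This minimum has $\|m\|\le5ne^{-c_2p}$ and $\|b\|=1+o(1)$. Its signal-to-noise ratio is $O(\|m\|^2)$, which is exponentially small. The minima for different $j$ are distinct, since $|\langle w_j,w_l\rangle|\le q$.

None of the exponents depends on $\Lambda$. Letting $\Lambda\to\infty$ completes the proof. ∎

## Appendix F. Proof of Theorem 2

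Here we do not rescale $f$ or shift the intercept. Write $\theta=(\alpha,m,b)$, so that $z_i=\alpha+mu_i+b^\top g_i$. Let $L$ be the population loss and put $\Delta=\hat L-L$.

**Step 1: localization.** As observed by Wang, Yan and Díaz, $xf'(x)\ge6|x|-13$ whenever $a_0\ge2$. By (F5), $n^{-1}\sum_i|z_i|\gtrsim\|\theta\|$ uniformly in $\theta$. Hence $\langle\theta,\nabla\hat L(\theta)\rangle>0$ outside a ball whose radius does not depend on $a_0$.

On this ball, with probability $1-o(1)$,
$$
\|\nabla\Delta\|+\|\nabla^2\Delta\|\lesssim\omega. \tag{23}
$$
Indeed, since $d\le\log n$, we may restrict to samples of norm at most $C\sqrt{\log n}$ at negligible cost. Then (F5) applies to the gradient and the Hessian with $K_0=O(\log^{3/2}n)$.

As $a_0\to\infty$, $L$ converges to (2) in $C^2$ on the ball, uniformly in $d$. The critical points of (2) are:

- the origin, which has a direction of negative curvature;
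- the ring $\{\alpha=m=0,\ \|b\|^2=1/3\}$;
- the points $\pm(0,(3-2\kappa)^{-1/2},0)$, where the Hessian is positive definite.

For large $a_0$, every local minimum of $\hat L$ therefore lies in an arbitrarily small fixed neighborhood of the ring or of the last two points.

Near each of the last two points, $L$ has a unique critical point. By symmetry these have the form $\pm\theta^\star=\pm(0,m^\star,0)$. Strong convexity and (23) give exactly one local minimum of $\hat L$ near each, at distance $O(\omega)$. It remains to exclude the ring.

**Step 2: a necessary condition near the ring.** Write $L=\Phi(\alpha,s,m)$ with $s^2=m^2+\|b\|^2$. Near the ring, $\Phi$ is smooth, because $f$ is averaged against a Gaussian density. All its derivatives converge to those of (2) as $a_0\to\infty$.

The first three moments of $u$ agree with those of $Z$. Hence
$$
\Phi(\alpha,s,m)=\Phi(\alpha,s,0)+m^4\chi(\alpha,s,m),
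$$
where $\chi$ is smooth and close to $-\kappa/2$ in $C^2$. On a neighborhood independent of $a_0$, it follows that $\partial_m^2\Phi\le-cm^2$ and $|\partial_m\Phi|\lesssim|m|^3$. On the same neighborhood, $\Phi(\cdot,\cdot,0)$ is strongly convex with minimizer $(0,s_0)$.

Suppose $\theta$ is a local minimum of $\hat L$ in this neighborhood, and let $w=b/\|b\|$. Vary $m$ with $(\alpha,s,w)$ fixed. The second-order condition and (23) give $m^2\lesssim\omega$. The first-order conditions then give $|\alpha|+|s-s_0|\lesssim\omega$. So $\theta$ is within $O(\sqrt\omega)$ of $\theta_w=(0,0,s_0w)$.

Let $P_w$ project onto the $(d-1)$-dimensional space orthogonal to the intercept direction and to $(0,0,w)$. Then
$$
\|P_w\nabla\Delta(\theta)\|=\|P_w\nabla L(\theta)\|=\Big|\partial_m\Phi+\frac ms\partial_s\Phi\Big|\lesssim\omega^{3/2}.
$$
Since $\nabla L(\theta_w)=0$, (23) implies
$$
\|P_w\nabla\hat L(\theta_w)\|\lesssim\omega^{3/2}. \tag{24}
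$$

**Step 3: the condition is overdetermined.** By (23), the bound (24) also holds at some point of a fixed $\sqrt\omega$-net of $\mathbb S^{d-2}$. This net has at most $(C/\sqrt\omega)^{d-2}$ points.

Fix a point $w$ of the net, and condition on $z=s_0Gw$ and on the labels. The vector $P_w\nabla\hat L(\theta_w)$ is then Gaussian in dimension $d-1$, with covariance at least $c\|\nabla F(z)\|^2I$. By Lemma 1, we may restrict to the event $\|\nabla F(z)\|^2\gtrsim1/n$.

Bounding the Gaussian density by its maximum, the probability of (24) is at most
$$
\big(C\omega^{3/2}\sqrt{n/(d-1)}\big)^{d-1}=(C\sqrt\omega)^{d-1}.
$$
The union bound over the net gives $C^d\sqrt\omega\le C^d(d/n)^{1/4}$. This tends to zero when $n\ge e^{C'd}$ for a large enough $C'$. ∎
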